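\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\E}{\mathop{\mbox{\sf E}}}
\newcommand{\Var}{\mathop{\mbox{\sf Var}}}
\newcommand{\Cov}{\mathop{\mbox{\sf Cov}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{\Large\bf The Price of Partial Consistency in Partially Linear Regression with Irregular Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
Cui, Lu and Peng fit the partially linear model $Y=X\beta+g(Z)+\eps$ by giving each block of $I$ neighboring observations its own intercept, and show that least squares loses only the factor $I/(I-1)$ in variance. We ask how far their root-$n$ result can be improved when the error density behaves like $x^{a-1}$, $0<a<2$, at one end of its support, is no more singular at the other end, and is smooth in between. The covariate $X$ is scalar and bounded, and the design is nondegenerate.

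For unrestricted block intercepts we prove a lower bound, uniform in $I$, that exceeds the parametric rate by a power of the number of blocks. It is attained for all such densities when $a<1/2$ or $a>1$, and for symmetric beta errors for every $a$. With exponential errors the minimax rate is $(nI)^{-1/2}$, against $1/n$ for known intercepts.

We then find the minimax rate for $\beta$ when $g$ has H\"older smoothness $s$ on $[0,1]^q$ and $\E(X|Z)$ has smoothness $q/2$. If $2a+q>2$, it is $n^{-(s+q/2)/(as+q)}$, and a blockwise linear program attains it. If $q=1$, $a<1/2$ and $s\ge1$, it changes to the faster rate $n^{-\{s+1/(1+2a)\}/(as+1)}$.
\end{abstract}

\section{Introduction}

The accuracy with which a regression coefficient can be estimated depends on the law of the errors. If the error density has finite Fisher information, the best rate is $n^{-1/2}$. If the density jumps or has a pole at the end of its support, the observations near that end are far more informative than the rest. For a density that behaves like $x^{a-1}$ with $0<a<2$, the rate in a parametric model is $n^{-1/a}$; see Ibragimov and Has'minskii (1981) and Smith (1994). Such errors are called irregular. Exponential, half-normal and uniform errors all have $a=1$. Irregular errors are common in models of production frontiers and auctions (Aigner and Chu, 1968; Hirano and Porter, 2003; Chernozhukov and Hong, 2004).

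When part of the regression function cannot be specified, a standard choice is the partially linear model
\begin{equation}\label{plm}
Y_i=X_i\beta+g(Z_i)+\eps_i,\qquad i=1,\ldots,n,
\end{equation}
of Engle, Granger, Rice and Weiss (1986). Robinson (1988) obtains a root-$n$ estimator of $\beta$ by smoothing on $Z$. Robins, Li, Tchetgen Tchetgen and van der Vaart (2008) study what can be done when the nuisance functions are rough. Gu, Yin, Cai and Fan (2026) and Hu and Simchi-Levi (2026) treat nuisance functions fitted by general learners. In all of this work the benchmark is $n^{-1/2}$.

Cui, Lu and Peng (2014) take a particularly simple route to that benchmark. They sort the data by $Z$, form $J=n/I$ blocks, and replace $g$ by a free intercept in each block. These intercepts are incidental parameters in the sense of Neyman and Scott (1948). Building on Fan, Peng and Huang (2005), they show that the variance of least squares grows only by the factor $I/(I-1)$, and they conclude that the block size matters little. Their moment condition admits irregular errors, for which least squares is far from optimal. This leaves two questions. How much do the incidental parameters cost the best estimator? And how accurately can $\beta$ be estimated in (\ref{plm}) by any method?

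The closest earlier work on irregular errors concerns models without a parametric component. Hall and Van Keilegom (2009) and Jirak, Meister and Rei{\ss} (2014) estimate a univariate $g$ by local linear programs, with pointwise rate $n^{-s/(as+1)}$ under smoothness $s$. Korostelev and Tsybakov (1993) and Rei{\ss} and Selk (2017) obtain the rate $n^{-(s+1/2)/(s+1)}$ for integrals of a boundary curve when $a=1$. Johnson and Kuosmanen (2012) fit a shape-restricted frontier together with a linear term. We know of no minimax theory for $\beta$ in (\ref{plm}) with irregular errors.

In this paper we study both questions for a scalar bounded $X$ and a nondegenerate design. First, with unrestricted intercepts, the price in rate is at least a power of $J$. For exponential errors and fixed $I$, the whole gain from $n^{-1/2}$ to $n^{-1}$ is lost. Second, suppose that $Z$ has dimension $q$, that $g$ has smoothness $s\ge1$, and that $\E(X|Z)$ has smoothness $q/2$. Then the minimax rate for $\beta$ is
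\begin{equation}\label{rate}
n^{-(s+q/\kappa)/(as+q)},\qquad \kappa=\min(2,\,2a+q).
\end{equation}
The only exception is $q=1$, $a=1/2$, where our bounds differ by a factor $\sqrt{\log n}$. Under the smoothness assumed by Cui, Lu and Peng, with univariate $Z$ and exponential errors, their rate $n^{-1/2}$ can therefore be improved to $n^{-5/6}$ and no further.

Section 2 reviews the incidental parameter model and states the lower bounds and the estimators that match them. Section 3 gives a confidence interval for $\beta$ that needs no choice of block size. Section 4 discusses the cases left open. The conditions and all proofs are in the Appendix.

\section{Limits of estimation under partial consistency}

\subsection{Review of the incidental parameter model}

The working model of Cui, Lu and Peng (2014) is
\begin{equation}\label{block}
Y_{ji}=X_{ji}\beta+\alpha_j+\eps_{ji},\qquad j=1,\ldots,J,\quad i=1,\ldots,I,\quad n=IJ,
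\end{equation}
with unrestricted $\alpha_1,\ldots,\alpha_J$. Partial consistency means that $\beta$ can be estimated consistently for fixed $I$, although the $\alpha_j$ cannot. For normal errors least squares is optimal in (\ref{block}), so $I/(I-1)$ is the exact price of the intercepts.

To compare all estimators we use the minimax radius
$$
\inf\{\delta>0:\ \mbox{some $\hat\beta$ has } P(|\hat\beta-\beta|>\delta)\le 1/4 \mbox{ for all parameter values}\}.
$$
The laws of the covariates and of the errors are fixed, and the estimator may know them. In model (\ref{block}) the parameters are $\beta\in\mathbb R$ and $\alpha\in\mathbb R^J$, and the radius is denoted by $\cR(I,J)$.

The errors satisfy condition (a) of the Appendix. Their density $f$ is of order $x^{a-1}$ at the lower end of its support, with $0<a<2$. It is no more singular at the upper end and is smooth in between. Examples are the gamma and Weibull laws with shape $a$, the Beta$(a,a')$ laws with $a'\ge a$, and the half-normal law. We place the lower endpoint at zero. Centering the errors would change nothing, because our estimators are unaffected by adding a constant to $Y$.

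\subsection{The price of incidental parameters under irregular errors}

For $\kappa>0$ define
$$
\rho_\kappa(J)=\begin{cases}J^{-1/\kappa},&\kappa<2,\\ (J\log J)^{-1/2},&\kappa=2,\\ J^{-1/2},&\kappa>2.\end{cases}
$$

\begin{thm}\label{t1}
Under conditions (a) and (b) in the Appendix, there are positive constants $c,C,J_0$ such that, for all $I\ge2$ and $J\ge J_0$,
\begin{equation}\label{blockrate}
c\,I^{-1/a}\rho_{2a}(J)\le \cR(I,J)\le C\,I^{-1/a}J^{-1/2}.
\end{equation}
Uniformly in this range of $I$ and $J$:
\begin{enumerate}[(i)]
\item the lower bound is the exact order for every $f$ if $a<1/2$ or $a>1$;
\item the lower bound is the exact order for Beta$(a,a)$ errors, for every $a\in(0,2)$;
\item the upper bound is the exact order for exponential errors.
\end{enumerate}
\end{thm}

The parametric rate is $n^{-1/a}=I^{-1/a}J^{-1/a}$. The intercepts thus inflate the error by a factor of order at least $J^{1/a}\rho_{2a}(J)$. In two familiar cases,
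$$
\cR(I,J)\asymp (nI)^{-1/2}\ \ \mbox{(exponential)},\qquad
\cR(I,J)\asymp \{nI\log(n/I)\}^{-1/2}\ \ \mbox{(uniform)}.
$$
On the scale of squared error, the price for exponential errors is of order $n/I$, in place of $I/(I-1)$.

\subsection{Extension to smooth multivariate $g(Z)$}

Theorem \ref{t1} constrains procedures that must work for arbitrary intercepts. In model (\ref{plm}) an estimator may also use the smoothness of $g$. Let $\cH(s,L)$ be the class of functions on $[0,1]^q$ whose derivatives of order at most $k=\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $k$ are H\"older continuous with exponent $s-k$ and constant $L$. Let $\cR_n$ be the minimax radius in (\ref{plm}) over $\beta\in\mathbb R$ and $g\in\cH(s,L)$.

\begin{thm}\label{t2}
Let $s>0$. Under conditions (a) and (c), for all large $n$,
$$
\cR_n\ge c\,n^{-s/(as+q)}\,\rho_{2a+q}\big(n^{q/(as+q)}\big).
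$$
\end{thm}

This bound holds for each admissible design law, even if $X$ is independent of $Z$. We match it by two different estimators.

\medskip
\emph{Case I: $2a+q>2$.} Divide $[0,1]^q$ into $J=h^{-q}$ cubic cells of side $h$, and let $N_j$ be the number of observations in cell $j$. Fix an integer $D\ge\max(s,q/2)-1$. Let $(\hat\beta,\hat P_1,\ldots,\hat P_J)$ minimize
\begin{equation}\label{lp}
\sum_{j:\,N_j>0}\frac1{N_j}\sum_{i\in\,{\rm cell}\ j}\{Y_i-X_ib-P_j(Z_i)\}
\end{equation}
over $b\in\mathbb R$ and polynomials $P_j$ of degree at most $D$, subject to all residuals being nonnegative. This is the frontier linear program of Aigner and Chu (1968) with incidental polynomials.

\begin{thm}\label{t3}
Let $s>0$ and $h\asymp n^{-1/(as+q)}$. Under conditions (a), (c) and (d), for every $t\ge C$,
$$
\limsup_{n\to\infty}\ \sup_{\beta\in\mathbb R,\ g\in\cH(s,L)}
P\big(|\hat\beta-\beta|>t\,n^{-(s+q/2)/(as+q)}\big)\le2e^{-ct^2}.
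$$
\end{thm}

\emph{Case II: $q=1$ and $a<1/2$.} Theorem \ref{t3} still holds, but its rate can be beaten. The density of $\eps_1-\eps_2$ is now unbounded at zero, so near ties between neighboring residuals locate $\beta$ very precisely. We solve (\ref{lp}) on one half of the sample and subtract the fitted polynomials from the other half. Each cell is cut into $\lceil J^{1/(1+2a)}\rceil$ pieces. We then choose $b$ near $\hat\beta$ to maximize the number of pieces that contain two observations with well separated values of $X$ and nearly equal residuals. The tolerances are specified in the Appendix.

\begin{thm}\label{t4}
Let $q=1$, $a<1/2$ and $s\ge1$. Under conditions (a), (c) and (d), for all large $n$,
$$
\cR_n\le C\,n^{-\{s+1/(1+2a)\}/(as+1)}.
$$
\end{thm}

Combining Theorems \ref{t2}--\ref{t4} gives the minimax rate.

\begin{cor}
Under conditions (a), (c) and (d), $\cR_n$ has the exact order (\ref{rate}) if $2a+q>2$ and $s>0$, and also if $q=1$, $a<1/2$ and $s\ge1$. If $q=1$ and $a=1/2$, its order lies between (\ref{rate}) divided by $\sqrt{\log n}$ and (\ref{rate}).
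\end{cor}

\emph{Remark 1:} The indices $2a$ and $2a+q$ can be read as follows. Measure errors in units of $I^{-1/a}$, the size of the smallest error in a block, and move $\beta$ by $\eta$ such units. An intercept can undo the effect on the observation nearest to the boundary. The move is conspicuous only if two errors lie within $\eta$ of the boundary, which has probability of order $\eta^{2a}$. A smooth function can undo the effect on both, unless their $Z$ values are also within $\eta$ cell widths of each other. This has probability of order $\eta^{2a+q}$. The main work in Theorem \ref{t2} is to show that larger clusters contribute no more.

\emph{Remark 2:} For $a=q=1$, the exponent in (\ref{rate}) agrees with that of Korostelev and Tsybakov (1993) and Rei{\ss} and Selk (2017). Indeed, for binary $X$, $\beta$ is the difference between the integrals of two boundary curves. Their lower bounds do not apply here, because model (\ref{plm}) forces the two curves to be exactly parallel. Theorem \ref{t2} shows that this restriction does not improve the rate when $a=1$. Theorem \ref{t4} exploits it when $a<1/2$.

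\emph{Remark 3:} If $q\le2$, $2a+q>2$ and $s=1$, one may take $D=0$. The piecewise constant approximation of Cui, Lu and Peng is then rate optimal among all methods, with about $n^{a/(a+q)}$ observations per block. The estimator in Case II draws on three earlier ideas: the mode estimator of Chernoff (1964), the differencing of unusually close pairs in Robins et al.\ (2008), and the use of a coarse polynomial fit together with close pairs in the variance estimator of Dobriban, Mukherjee, Robins and Wang (2026).

\section{Statistical inference for the parametric component}

The width $h$ in Theorem \ref{t3} depends on $a$ and $s$. This dependence can be removed at a small cost. For a polynomial $P$, let $\bar P$ be its average over the design points of cell $j$, and put
$$
\mathcal W_j=\Big\{w\ge0:\ \sum_{i\in\,{\rm cell}\ j}w_iP(Z_i)=\bar P\ \mbox{ for all $P$ of degree at most $D$}\Big\}.
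$$
This is a set of probability vectors that contains the uniform one. Let $w(R)$ minimize $\sum_iw_iR_i$ over $\mathcal W_j$, with ties broken by a fixed measurable rule that uses only $R$ and the $Z_i$. Define
\begin{equation}\label{psi}
\Psi_h(b)=\sum_{j:\,N_j>0}\psi_j(b),\qquad
\psi_j(b)=\sum_{i\in\,{\rm cell}\ j}\{w_i(Y-Xb)-1/N_j\}X_i .
\end{equation}
By linear programming duality, the profile of (\ref{lp}) in $b$ is
$$
\sum_j\max_{w\in\mathcal W_j}\sum_i(1/N_j-w_i)(Y_i-X_ib).
$$
This function is convex, and $\Psi_h(b)$ is a subgradient of it. Hence $\Psi_h$ is nondecreasing, and
$$
\mathcal C_n=\big\{b:\ |\Psi_h(b)|\le4(h^{-q}\log\log n)^{1/2}\ \mbox{ for all } h=2^{-k},\ 0\le k\le\log_2n\big\}
$$
is an interval.

\begin{thm}\label{t5}
Assume conditions (c) and (d), and let $D\ge q/2-1$. Then $P(\beta\in\mathcal C_n)\to1$, uniformly over $\beta$, all measurable $g$ and all laws of the i.i.d.\ errors. If in addition (a) holds and $g\in\cH(s,L)$ with $s\le D+1$, then the length of $\mathcal C_n$ is
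$$
O_P\big\{n^{-(s+q/2)/(as+q)}\sqrt{\log\log n}\big\}.
$$
\end{thm}

\section{Discussion}

The factor $I/(I-1)$ measures what incidental intercepts cost least squares. Under irregular errors they cost the best estimator a power of the number of blocks, so the block size affects the rate itself. Partitioning nevertheless remains a good strategy. Under our conditions, with $2a+q>2$, no estimator has a better rate than a linear program with incidental polynomials on cells of the right size.

Several cases remain open. In model (\ref{block}) with $1/2\le a\le1$, we have found the exact order only for the laws named in Theorem \ref{t1}. The exponential and uniform cases show that it can depend on more than $a$. In model (\ref{plm}) with $q=1$, our bounds do not match at $a=1/2$, or when $a<1/2$ and $s<1$. We have also not treated vector $X$, or a conditional mean $\E(X|Z)$ of smoothness below $q/2$.

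\section{Appendix: assumptions and proofs}
\renewcommand{\theequation}{A.\arabic{equation}}

The errors are always i.i.d.\ and independent of the covariates. The theorems use the following conditions.
\begin{enumerate}[(a).]
\item The errors have a finite mean. Their density $f$ vanishes outside an interval $(0,\ell)$, $\ell\le\infty$, and is positive and continuously differentiable on it. Put $d(x)=\min(x,\ell-x,1)$. For some $a\in(0,2)$ and $0<x_0<\min(1,\ell)$,
$$
f(x)\ge cx^{a-1}\ \ (0<x\le x_0),\qquad f(x)\le Cd(x)^{a-1}\ \ (0<x<\ell),
$$
$$
\int_{d(x)>t}\frac{f'(x)^2}{f(x)}\,dx\le Ct^{a-2}\ \ (0<t<1).
$$
\item In (\ref{block}), the $X_{ji}$ are independent, and identically distributed within each block. They satisfy $|X_{ji}|\le1$ and $\Var(X_{ji})\ge v_0>0$.
\item In (\ref{plm}), the $(X_i,Z_i)$ are i.i.d.\ and $|X|\le1$. The density of $Z$ on $[0,1]^q$ lies between two positive constants.
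\item $\Var(X|Z)\ge v_0>0$, and $m(z)=\E(X|Z=z)$ belongs to $\cH(q/2,L')$ for some $L'$.
\end{enumerate}

The constants $c,C>0$ may change from line to line. They depend only on $f$, $q$, $s$, $L$, $D$ and the constants in the conditions and in the relation $h\asymp n^{-1/(as+q)}$. We write $\sigma=I^{-1/a}$, where $I=n/J$ need not be an integer in model (\ref{plm}). The squared Hellinger distance is $H^2(p_0,p_1)=\int(\sqrt{p_0}-\sqrt{p_1})^2$. It is subadditive over products, and total variation is at most $H$.

We record three elementary facts. First, the error distribution function satisfies $F(x)\le P\{d(\eps)\le x\}\le Cx^a$ for $x>0$, and $F(x)\ge cx^a$ for $0<x\le x_0$. Second, a sum $V$ of independent $[0,1]$-valued variables satisfies the Chernoff bound
\begin{equation}\label{chern}
P(V\ge k)\le(e\E V/k)^k,\qquad k>0 .
\end{equation}
Third, let $X,X'$ be independent and bounded by one in absolute value, with variances at least $v_0$. Since $\E(X-X')^2\ge2v_0$,
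\begin{equation}\label{sep}
P(|X-X'|\ge c_1)\ge v_0/4,\qquad\mbox{where } c_1=\sqrt{v_0}\le1 .
\end{equation}

For $0<\eta\le1$, let $\Lambda_\kappa(\eta)$ equal $\eta^\kappa$, $\eta^2\log(e/\eta)$ or $\eta^2$ according as $\kappa<2$, $\kappa=2$ or $\kappa>2$. Then
\begin{equation}\label{inv}
\lim_{u\downarrow0}\ \sup_{J\ge2}J\Lambda_\kappa\{u\rho_\kappa(J)\}=0 .
\end{equation}

Both general lower bounds rest on writing $f$ as a mixture of regular densities and revealing the component from which each error was drawn.

\begin{lem}\label{mix}
Under (a), $f=\sum_k\pi_kf_k$ for densities $f_k$ with finite Fisher information $\mathcal I_k$. Draw a label $k$ with probabilities $\pi_k$ and put $T=\mathcal I_k^{-1/2}$. Then, for all $t>0$,
$$
P(T\le t)\le Ct^a,\qquad \E\min(1,t^2/T^2)\le Ct^a .
$$
\end{lem}

{\bf\noindent Proof.} For $k\ge0$ let $\chi_k(u)=\cos\{\pi(k+\log_2u)/2\}$ if $|k+\log_2u|\le1$, and $\chi_k(u)=0$ otherwise. Then $\sum_k\chi_k^2=1$ on $(0,1]$, and $\chi_k$ has Lipschitz constant at most $C2^k$. Define $\pi_kf_k=f\chi_k(d)^2$, omitting components of zero mass. We have $\pi_k\le C2^{-ka}$. The function $\sqrt f\chi_k(d)$ is locally absolutely continuous on $\mathbb R$, and
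$$
\pi_k\mathcal I_k\le2\int_{d>2^{-k-1}}\frac{f'^2}{f}+C4^kP\{d(\eps)\le2^{1-k}\}\le C2^{k(2-a)} .
$$
Both quantities in the lemma are therefore at most
$$
\sum_k\min(\pi_k,t^2\pi_k\mathcal I_k)\le C\sum_k\min(2^{-ka},t^22^{k(2-a)})\le Ct^a .\qquad\Box
$$

We generate each $\eps_i$ by first drawing its label, and write $T_i$ for the corresponding scale. The next lemma is an instance of the method of two fuzzy hypotheses (Tsybakov, 2009).

\begin{lem}\label{two}
Suppose that a model contains $Y_i=X_i\beta+\sum_\nu\theta_\nu\phi_{\nu i}+\eps_i$ for all $\beta$ and all $|\theta_\nu|\le1$, where the finitely many $\phi_{\nu i}$ are functions of the design. Let $v$ be a vector depending on the design and the labels, and put $u_i=\delta X_i-\sum_\nu v_\nu\phi_{\nu i}$. If
\begin{equation}\label{cost}
\E\Big\{\|v\|^2+\sum_i\min(1,u_i^2/T_i^2)\Big\}\le1/20,
\end{equation}
then the minimax radius is at least $\delta/2$.
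\end{lem}

{\bf\noindent Proof.} Give the $\theta_\nu$ independent priors with density $\cos^2(\pi\theta/2)$ on $[-1,1]$, which has Fisher information $\pi^2$. Condition on the design and the labels. Under $\beta=0$, the vector $Y$ is a function of $(\theta,\eps)$. Under $\beta=\delta$, it is the same function of $(\theta+v,\eps+u)$.

Shifting a density with information $\mathcal I$ by $u$ gives $H^2\le\min(2,u^2\mathcal I/4)$. The conditional $H^2$ between the two laws of $Y$ is thus at most three times the quantity in braces in (\ref{cost}). After averaging, the total variation distance is at most $\sqrt{3/20}<1/2$. An estimator with error below $\delta/2$ with probability $3/4$ under both laws would force this distance to be at least $1/2$. $\Box$

\medskip
The upper bounds use the next two lemmas.

\begin{lem}\label{drift}
Assume (a). Let $|X|\le1$ and $\Var(X)\ge v_0$, and let $\Theta\in[-\infty,\infty]$ be independent of $X$. If $0<|\delta|\le\tau\le x_0/2$, then
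$$
{\rm sign}(\delta)\Cov\{X,F(\Theta+\delta X)\}\ge c\,\frac{|\delta|}{\tau}\,\E\{F(\Theta+\delta X);\ \Theta\le\tau\}.
$$
\end{lem}

{\bf\noindent Proof.} Let $X'$ be an independent copy of $X$. Put $y=\Theta+\delta X$, $y'=\Theta+\delta X'$ and $y^*=\max(y,y')$. The left side equals $\frac12\E\{|X-X'|\,|F(y)-F(y')|\}$. On $\{\Theta\le\tau,\ y^*>0\}$, both $y^*$ and $|y-y'|$ are at most $2\tau\le x_0$. Integrating the lower bound on $f$ gives
$$
|F(y)-F(y')|\ge c\,(y^*)^a\min(1,|y-y'|/y^*)\ge cF(y)\,|\delta|\,|X-X'|/\tau .
$$
If $y^*\le0$, then $F(y)=0$. It remains to use $\E\{(X-X')^2|X\}\ge v_0$. $\Box$

\begin{lem}\label{ties}
Assume (a) with $a<1/2$, and fix $K\ge1$. Let $\tilde Y_i=X_i\beta+\gamma_i+\eps_i$, where the $\gamma_i$ are constants and the $X_i$ are independent with $|X_i|\le1$ and $\Var(X_i)\ge v_0$. The observations form disjoint groups. Group $k$ has $n_k$ members and $\Pi_k=\binom{n_k}2$ pairs, and $|\gamma_i-\gamma_l|\le\omega_k\delta$ within it. Put $\Pi=\sum_k\Pi_k$. Let $U(b)$ count the groups that contain a pair with
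$$
|X_i-X_l|\ge c_1,\qquad |\tilde Y_i-\tilde Y_l-b(X_i-X_l)|\le(2K+1)\delta .
$$
There are positive constants $\delta_0,\mu_0,t_0$, depending only on $f,v_0,K$, with the following property. If
$$
\delta\le\delta_0,\qquad \max_kn_k\delta^a\le1,\qquad \sum_k\Pi_k\omega_k\le K\Pi,\qquad \mu:=\Pi\delta^{2a}\ge\mu_0,
$$
then, with probability at least $0.9$, $U(b)<U(\beta)$ for all $b$ with $t_0\delta\le|b-\beta|\le b_0:=\min(1,\ell)/6$.
\end{lem}

{\bf\noindent Proof.} Split $f$ into its parts within $b_0$ of each finite endpoint and a bounded remainder. Since $\int_0^\infty y^{a-1}(y+x)^{a-1}dy=Cx^{2a-1}$ for $x>0$, the density of $\eps_1-\eps_2$ is at most $C|x|^{2a-1}$ for $0<|x|\le3b_0$.

Let $p_k=P\{k\delta\le\eps<(k+1)\delta\}$. For each integer $l$,
$$
\sum_kp_kp_{k+l}\le\sum_kp_k^2\le P(|\eps_1-\eps_2|\le\delta)\le C\delta^{2a}.
$$
So $\eps_1-\eps_2$ falls in any given interval of length $(4K+6)\delta$ with probability at most $C\delta^{2a}$. Constants in this proof may depend on $K$.

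The groups with $\omega_k\le2K$ contain at least half of the pairs. Such a group is counted in $U(\beta)$ if exactly two of its errors are at most $\delta$ and their covariates differ by at least $c_1$. By (\ref{sep}) and $n_k\delta^a\le1$, this has probability at least $c\Pi_k\delta^{2a}$. Hence $\E U(\beta)\ge2c_2\mu$ for some $c_2>0$. Chebyshev's inequality gives $P\{U(\beta)<c_2\mu\}\le C/\mu$.

Now fix a sign and an integer $t\ge4(2K+3)/c_1$ with $t\delta\le b_0$. If a pair is counted for some $b\in\beta\pm[t,t+1]\delta$, then $\eps_i-\eps_l$ lies within $(2K+3)\delta$ of $\pm t\delta(X_i-X_l)-(\gamma_i-\gamma_l)$. When $\omega_k\le c_1t/4$, this interval lies in $\{c_1t\delta/2\le|x|\le3b_0\}$, so its probability is at most $C\delta^{2a}t^{2a-1}$. The other groups contain at most $C\Pi/t$ pairs. The expected number of groups counted for some such $b$ is therefore at most $C\mu t^{2a-1}$. By (\ref{chern}), that number reaches $c_2\mu$ with probability at most $(Ct^{2a-1})^{c_2\mu}$.

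Take $\mu_0$ large enough that $c_2\mu_0(1-2a)\ge2$. For a large integer $t_0$, the sum of these probabilities over both signs and all $t\ge t_0$ is at most $C/t_0$. Increasing $\mu_0$ and $t_0$ makes the total failure probability at most $0.1$. $\Box$

\bigskip
{\bf\noindent Proof of Theorem \ref{t1}.}
\emph{Lower bound.} Apply Lemma \ref{two} with $\theta_j=\alpha_j$ and $\delta=\eta\sigma$, $\eta\le1$. Let $v_j$ be $\delta$ times the covariate of an observation with the smallest scale in block $j$. Then $u_i=0$ for that observation, and $|u_i|\le2\delta$ for the others.

Consider the event $\sigma t/2<T_i\le\sigma t$, where $t$ is an integer power of $2$. By Lemma \ref{mix} it has probability at most $Ct^a/I$. Given this event, some other scale in the block is at most $T_i$ with probability at most $C\min(1,t^a)$. One block therefore contributes to (\ref{cost}) at most
$$
\delta^2+C\sum_{t\in2^{\mathbb Z}}t^a\min(1,t^a)\min(1,\eta^2/t^2)\le C\Lambda_{2a}(\eta).
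$$
The last inequality follows by summing separately over $t\le\eta$, $\eta<t\le1$ and $t>1$. By (\ref{inv}), we may take $\eta=c\rho_{2a}(J)$.

\emph{Upper bound in (\ref{blockrate}).} Use (\ref{lp}) with the blocks as cells and $D=0$. Then $\psi_j(b)$ is the covariate of the smallest residual minus the block mean of the covariates. Within a block put $\Theta_i=\min_{l\ne i}(\eps_l-\delta X_l)$, so that
$$
\E\psi_j(\beta+\delta)=\sum_i\Cov\{X_i,F(\Theta_i+\delta X_i)\}.
$$
Take $\tau=x_0\sigma/2$ and $|\delta|\le\tau/2$. The sum $\sum_i\E\{F(\Theta_i+\delta X_i);\Theta_i\le\tau\}$ is the probability that the second smallest of the $\eps_i-\delta X_i$ is at most $\tau$. It is bounded below, because $F(\tau/2)\ge c/I$ and $I\ge2$. Lemma \ref{drift} gives ${\rm sign}(\delta)\E\psi_j(\beta+\delta)\ge c|\delta|/\sigma$.

The $\psi_j$ are independent and bounded by $2$. Take $\delta=C\sigma J^{-1/2}$ with $C$ large, and then $J_0$ large. By Hoeffding's inequality, with probability at least $0.95$ the subgradient $\sum_j\psi_j$ is positive at $\beta+\delta$ and negative at $\beta-\delta$. On this event $|\hat\beta-\beta|\le\delta$. This also proves (i) and (ii) for $a>1$.

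\emph{Part (i) for $a<1/2$.} Apply Lemma \ref{ties} to the blocks, with $K=1$, $\omega_k=0$ and $\delta=A\sigma J^{-1/(2a)}$. Here $\mu\ge A^{2a}/4$ and $I\delta^a=A^aJ^{-1/2}$. The hypotheses hold if $A$, and then $J_0$, are large. We may also assume $P(|\hat\beta-\beta|\le b_0/2)\ge0.95$. A maximizer of $U$ on $[\hat\beta-b_0/2,\hat\beta+b_0/2]$ is then within $t_0\delta$ of $\beta$ with probability at least $0.85$.

\emph{Part (ii) for $a<1$.} Let $\Delta_j(b)$ be one minus the range of the residuals $Y_{ji}-X_{ji}b$ in block $j$. This function is concave, so $\{b:\min_j\Delta_j(b)\ge0\}$ is an interval containing $\beta$. Take any point of it as the estimator. The interval excludes $\beta+\delta$ if some block has a pair with
$$
\eps_i<c_1\delta/2,\qquad \eps_l>1-c_1\delta/2,\qquad X_i-X_l\ge c_1 .
$$
Suppose that $I\delta^a$ is small. Considering the event that exactly one error lies in each of these two tails, and using (\ref{sep}) and symmetry, we find that each block has such a pair with probability at least $cI^2\delta^{2a}$. The same argument applies to $\beta-\delta$. The error exceeds $\delta$ with probability at most $2\exp(-cJI^2\delta^{2a})$, and we take $\delta=C\sigma J^{-1/(2a)}$.

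\emph{Part (ii) for $a=1$.} For uniform errors, the likelihood of the within-block differences is $\prod_j\Delta_j(b)_+$, which is log-concave in $b$. Put $\lambda_j=\Delta_j(\beta+\delta)_+/\Delta_j(\beta)$, so that $\E\lambda_j\le1$. If a maximizer of the likelihood exceeds $\beta+\delta$, then $\prod_j\lambda_j\ge1$. This has probability at most
$$
\prod_j\E\sqrt{\lambda_j}\le\prod_j\big\{1-\tfrac12\E(1-\sqrt{\lambda_j})^2\big\}.
$$
Let $i$ and $l$ index the smallest and largest errors in the block. Given the errors, $X_i-X_l\ge c_1$ with probability at least $v_0/8$, and then $\lambda_j\le\{1-c_1\delta/\Delta_j(\beta)\}_+$. The density of $\Delta_j(\beta)$ is $I(I-1)x(1-x)^{I-2}$, which is at least $cI^2x$ on $(0,1/I]$. For $\delta<1/I$ it follows that
$$
\E(1-\sqrt{\lambda_j})^2\ge c\int_\delta^{1/I}(\delta/x)^2I^2x\,dx=c(I\delta)^2\log\{1/(I\delta)\}.
$$
The other side is symmetric, so $\delta=CI^{-1}(J\log J)^{-1/2}$ suffices.

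\emph{Part (iii).} By scaling, assume that the errors have mean one. Give the $\alpha_j$ independent uniform priors on $[-A,A]$, and let $\beta\in\{0,\delta\}$. As $A\to\infty$, the $Y_{j1}$ become, in total variation, uniform variables independent of the covariates and the within-block differences. It is thus enough to compare the laws of the differences.

For one block with residual vector $y$, their density is $I^{-1}\exp\{-\sum_i(y_i-\min_ly_l)\}$. Its logarithm changes by at most $2I\delta$ when $\beta$ changes by $\delta$. Hence $H^2\le J(e^{I\delta}-1)^2$, which is below $1/5$ for $\delta=cI^{-1}J^{-1/2}$. We conclude as in Lemma \ref{two}. $\Box$

\bigskip
{\bf\noindent Proof of Theorem \ref{t2}.}
Let $1/h=\lceil n^{1/(as+q)}\rceil$ and $J=h^{-q}$, so that $\sigma\asymp h^s$. Put $\delta=\eta\sigma$ with $\eta\le1$, and fix an integer $r>1+11q/a$.

\emph{Step 1: reduction to one window.} Choose a smooth $\chi\ge0$ supported in $[-1,1]^q$ with $\sum_{j\in\mathbb Z^q}\chi(z-j)=1$. In Lemma \ref{two} use the functions
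$$
c_0\sigma\,\chi(z/h-j)\,(z/h-j)^\gamma,\qquad j\in\{0,\ldots,1/h\}^q,\quad|\gamma|\le r,
$$
where $\gamma$ is a multi-index. Their supports have bounded overlap. For small $c_0$, every combination with coefficients in $[-1,1]$ therefore belongs to $\cH(s,L)$.

Window $j$ consists of the observations with $z_i:=Z_i/h-j\in[-1,1]^q$. Put $t_i=T_i/\sigma$. For a polynomial $P$ of degree at most $r$, define
$$
Q_j(P)=\sup_{[-1,1]^q}P^2+\sum_{i\in\,{\rm window}\ j}\min\big[1,\{\eta X_i-P(z_i)\}^2/t_i^2\big].
$$
Choose a polynomial $P_j$ for each window, and let $v$ list the coefficients of the $P_j/c_0$. Then $u_i/\sigma$ is a convex combination of the numbers $\eta X_i-P_j(z_i)$ over the windows that contain $i$. So the left side of (\ref{cost}) is at most $C\sum_j\E Q_j(P_j)$. There are at most $2^qJ$ windows. In view of (\ref{inv}), the theorem follows if we find $P_j$ with
\begin{equation}\label{goal}
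\E Q_j(P_j)\le C\Lambda_{2a+q}(\eta).
\end{equation}

\emph{Step 2: three interpolants.} Fix a window and renumber its observations so that $t_1\le t_2\le\cdots$, breaking ties by the original index. If there are fewer than $r$, add dummy points with $t_i=\infty$, $X_i=0$ and independent uniform positions, and regard them as part of the design. Let $\mathcal F$ be generated by the scales and by membership of the window. Given $\mathcal F$, the $z_i$ are independent with densities bounded by $C$.

For $k\le r$ put
$$
P^{(k)}(z)=\eta\sum_{i\le k}X_i\prod_{l\le k,\,l\ne i}\frac{\langle z-z_l,z_i-z_l\rangle}{|z_i-z_l|^2},\qquad
B_k=\sum_{i\le k}\ \prod_{l\le k,\,l\ne i}\frac1{|z_i-z_l|},
$$
and for $k\ge1$ put $S_k=(1+\sum_{i\ge k}t_i^{-2})^{1/2}$. We have $P^{(k)}(z_i)=\eta X_i$ for $i\le k$. Also $\sup|P^{(k)}|\le C\eta B_k$ and $B_k\ge c$. Therefore
$$
Q_j(P^{(k)})\le C\eta^2B_k^2S_{k+1}^2,\qquad Q_j(P^{(1)})\le r+4\eta^2S_{r+1}^2 .
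$$
Let $P_j$ be the best of $P^{(1)}$, $P^{(2)}$ and $P^{(r)}$. With $G=\min(S_2,\,B_2S_3,\,B_rS_{r+1})$,
\begin{equation}\label{best}
Q_j(P_j)\le C\min(1,\eta^2G^2)+4\eta^2S_{r+1}^2 .
\end{equation}

\emph{Step 3: the scales.} For $x>0$ let $V$ be the sum of $\min(1,x^2/t_i^2)$ over the window. It is a sum of $n$ independent $[0,1]$-valued variables, and $\E V\le Cx^a$ by Lemma \ref{mix}. If $V<k$, then $t_i>x$ for all $i\ge k$, and so $x^2(S_k^2-1)\le V<k$. Taking $x^2=k/(\lambda^2-1)$ for $\lambda\ge2$ and using (\ref{chern}), we obtain
\begin{equation}\label{Sk}
P(S_k>\lambda)\le C\lambda^{-ka},\qquad\lambda>0,\quad k\le r+1 .
\end{equation}
Thus $S_k$ has bounded moments of every fixed order below $ka$. In particular, $\E S_{r+1}^2\le C$.

We claim that
\begin{equation}\label{weighted}
\E\big(S_3^{a/2}S_{r+1}^q;\ S_2>\lambda\big)\le C\lambda^{-2a}.
\end{equation}
If $S_2>\lambda$, then $S_3>\lambda/2$ or $t_2<2/\lambda$. The first event contributes at most $C\lambda^{-2a}\E(S_3^{5a/2}S_{r+1}^q)$.

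For the second event, sum over the possible identities of the first two observations. The expected number of pairs in the window with both $t$ values below $2/\lambda$ is at most $C\lambda^{-2a}$. When a given pair comes first, $S_3=S_1'$ and $S_{r+1}=S_{r-1}'$, where primes denote the quantities computed from the other $n-2$ observations. These are independent of the pair and also satisfy (\ref{Sk}). So the second event contributes at most $C\lambda^{-2a}\E\{(S_1')^{a/2}(S_{r-1}')^q\}$.

Both remaining expectations are bounded, by H\"older's inequality with exponents $11/10$ and $11$, since $(r-1)a>11q$. This proves (\ref{weighted}).

\emph{Step 4: the positions.} Let $p=q-a/2\in(0,q)$. For $i\ge3$ the triangle inequality gives
$$
\frac{|z_1-z_2|}{|z_i-z_1|\,|z_i-z_2|}\le\frac1{|z_i-z_1|}+\frac1{|z_i-z_2|}.
$$
Since $B_2=2/|z_1-z_2|$, it follows that
$$
\frac{B_r}{B_2}\le\sum_{k=1}^2\bigg\{\prod_{l=3}^r\frac1{|z_k-z_l|}+\sum_{i=3}^r\frac1{|z_i-z_k|}\prod_{3\le l\le r,\ l\ne i}\frac1{|z_i-z_l|}\bigg\}.
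$$
Raise each product to the power $p$, and integrate first over the $z_l$ and then over $z_i$. Each integral is bounded because $p<q$. Hence $\E\{(B_r/B_2)^p\mid\mathcal F,z_1,z_2\}\le C$. We also have $\E(B_2^p;B_2>y\mid\mathcal F)\le Cy^{p-q}$ for all $y>0$. Markov's inequality, applied given $z_1$ and $z_2$, yields
\begin{align*}
P(B_2S_3>\lambda,\ B_rS_{r+1}>\lambda\mid\mathcal F)
&\le C(S_{r+1}/\lambda)^p\,\E(B_2^p;\ B_2>\lambda/S_3\mid\mathcal F)\\
&\le C\lambda^{-q}S_3^{a/2}S_{r+1}^q .
\end{align*}
Together with (\ref{weighted}), this gives $P(G>\lambda)\le C\lambda^{-(2a+q)}$. Consequently
$$
\E\min(1,\eta^2G^2)=2\eta^2\int_0^{1/\eta}\lambda P(G>\lambda)\,d\lambda\le C\Lambda_{2a+q}(\eta).
$$
Substituting in (\ref{best}) proves (\ref{goal}). $\Box$

\bigskip
{\bf\noindent Proof of Theorem \ref{t3}.}
Again $\sigma\asymp h^s$.

\emph{Step 1: positive quadrature.} Split every cell into $\nu^q$ equal subcubes, where $\nu$ is a large fixed integer. Since $I$ is of the order of a positive power of $n$, with probability tending to one every subcube holds between $cI\nu^{-q}$ and $CI\nu^{-q}$ observations. Here $c$ and $C$ do not depend on $\nu$. We condition on values $Z_1,\ldots,Z_n$ with this property.

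If a polynomial $P$ of degree at most $D$ is nonnegative at one point in each subcube of a cell, then
\begin{equation}\label{poly}
\sup_{\rm cell}|P|\le C\bar P .
\end{equation}
To see this, rescale the cell to $[0,1]^q$ and suppose that $\sup|P|=1$. The Lipschitz constant of $P$ is bounded in terms of $D$ and $q$. So $P\ge-C/\nu>-1$ throughout the cell, and $\max P=1$. For large $\nu$ we then have $P\ge1/2$ on at least $c\nu^q$ subcubes. Hence $\bar P\ge c-C/\nu$, and we fix $\nu$ so that this is at least $c/2$.

In each subcube of cell $j$, select the observation with the smallest error. Let $\xi_j$ be the largest selected error. The minimum of $N$ errors has expectation
$$
\int_0^\infty\{1-F(x)\}^Ndx\le\int_0^{x_0}e^{-cNx^a}dx+\{1-F(x_0)\}^{N-1}\E\eps\le CN^{-1/a}.
$$
Hence $\E\xi_j\le C\sigma$. By (\ref{poly}) and Farkas' lemma, some $w^*\in\mathcal W_j$ is supported on the selected observations.

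Let $P_j^0$ be the Taylor polynomial of $g$ of degree $\lceil s\rceil-1$ at the center of the cell. For $b=\beta+\delta$ with $|\delta|\le\sigma$, the residuals $R_i=Y_i-X_ib$ satisfy
\begin{equation}\label{res}
|R_i-P_j^0(Z_i)-\eps_i|\le C_1\sigma .
\end{equation}
The weights $w=w(R)$ and $w^*$ give the same value to $P_j^0$, and $\sum w_iR_i\le\sum w_i^*R_i$. So $\sum w_i\eps_i\le\xi_j+2C_1\sigma$, and
\begin{equation}\label{low}
\sum_i\E(w_i\eps_i)\le C\sigma .
\end{equation}

\emph{Step 2: the mean of $\psi_j$.} Optimality gives $\langle w(R)-w(R'),R-R'\rangle\le0$, so $w_i$ is nonincreasing in $R_i$. Set $R_i=g(Z_i)+x$ and average $w_i$ over the other observations. The result is a nonincreasing function of $x$ with values in $[0,1]$. Outside a countable set it equals $P(\Theta_i>x)$ for some variable $\Theta_i\in[-\infty,\infty]$, which we take independent of $(X_i,\eps_i)$. Since $\eps_i$ has a density,
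$$
\E(w_i\mid X_i,\eps_i)=P(\eps_i<\Theta_i+\delta X_i\mid X_i,\eps_i)\quad\mbox{a.s.}
$$
In particular, $\sum_i\E F(\Theta_i+\delta X_i)=1$.

Condition (a) gives $\E(\eps;\eps<y)\ge c\min(y,x_0)F(y)$ for $y>0$. Let $\tau=K\sigma$ with $K\ge2$ fixed, and let $n$ be so large that $\tau\le x_0/2$. If $\Theta_i>\tau$, then $\Theta_i+\delta X_i>\tau/2$. So (\ref{low}) implies
$$
\sum_i\E\{F(\Theta_i+\delta X_i);\ \Theta_i>\tau\}\le C/K ,
$$
which is at most $1/2$ for large $K$. Lemma \ref{drift} now gives
$$
{\rm sign}(\delta)\sum_i\E[w_i\{X_i-m(Z_i)\}]\ge c|\delta|/\sigma .
$$
The weights $w_i-1/N_j$ annihilate the Taylor polynomial of $m$, and their absolute sum is at most $2$. By (d),
\begin{equation}\label{bias}
\Big|\sum_i(w_i-1/N_j)m(Z_i)\Big|\le Ch^{q/2}=CJ^{-1/2}.
\end{equation}
Summing over the cells, we obtain
\begin{equation}\label{mean}
{\rm sign}(\delta)\E\Psi_h(\beta+\delta)\ge cJ|\delta|/\sigma-C\sqrt J,\qquad 0<|\delta|\le\sigma .
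\end{equation}

\emph{Step 3: concentration.} Given the $Z_i$, the $\psi_j(b)$ are independent and bounded by $2$. Hoeffding's inequality gives
\begin{equation}\label{hoeff}
P\{|\Psi_h(b)-\E\Psi_h(b)|\ge x\sqrt J\}\le2e^{-x^2/8}.
\end{equation}
Take $\delta=t\sigma J^{-1/2}$ with $t\ge C$ fixed. Outside an event of probability $2e^{-ct^2}$, we have $\Psi_h(\beta-\delta)<0<\Psi_h(\beta+\delta)$, and hence $|\hat\beta-\beta|\le\delta$. Finally, $\sigma J^{-1/2}\asymp n^{-(s+q/2)/(as+q)}$. $\Box$

\bigskip
{\bf\noindent Proof of Theorem \ref{t4}.}
Solve (\ref{lp}) on the first half of the sample, with $h\asymp n^{-1/(as+1)}$. With probability tending to one, its design has the property in Step 1 above and $|\hat\beta-\beta|\le\sigma$. On this event (\ref{res}) holds at $b=\hat\beta$.

The polynomial $P_j^0-C_1\sigma$ is then feasible, so the cell average of $\hat P_j-P_j^0$ is at least $-C_1\sigma$. The polynomial $\xi_j+C_1\sigma-(\hat P_j-P_j^0)$ is nonnegative at the selected observations, and its average is at most $\xi_j+2C_1\sigma$. By (\ref{poly}), $\sup|\hat P_j-P_j^0|\le C(\xi_j+\sigma)$ on the cell. Since $s\ge1$, the function $g-P_j^0$ has Lipschitz constant at most $Ch^{s-1}$ there. It follows that $g-\hat P_j$ has Lipschitz constant at most $C(\xi_j+\sigma)/h$ on cell $j$.

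Cut each cell into $M=\lceil J^{1/(1+2a)}\rceil$ equal pieces, and group the second half of the sample by piece. We apply Lemma \ref{ties}, conditionally on the first half and on all $Z_i$, with
$$
\tilde Y_i=Y_i-\hat P_j(Z_i),\qquad \gamma_i=g(Z_i)-\hat P_j(Z_i),\qquad \delta=A\sigma/M,\quad A\ge1 .
$$
For a piece in cell $j$ we may take $\omega_k=C(1+\xi_j/\sigma)$, with $C$ independent of $A$. It remains to check the hypotheses of the lemma.

The number of pairs $\Pi$ has mean of order $n^2/(JM)$ and variance at most $C\{n^2/(JM)+n^3/(JM)^2\}$. As $JM\le J^2=o(n^2)$, we have $\Pi\ge cn^2/(JM)$ with probability tending to one. The two halves are independent, and $\E\xi_j\le C\sigma$ given a first-half design as in Step 1. Markov's inequality therefore provides a constant $K$, independent of $A$, such that $\sum_k\Pi_k\omega_k\le K\Pi$ with probability at least $0.95-o(1)$.

Since $\sigma^{2a}=J^2/n^2$,
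$$
\mu=\Pi\delta^{2a}\ge cA^{2a}J/M^{1+2a}\ge cA^{2a},
$$
which exceeds $\mu_0$ for a large constant $A$. By (\ref{chern}), $\max_kn_k\le C(I/M+\log n)$ with probability tending to one. Because $\delta^a=A^a/(IM^a)$, both $\max_kn_k\delta^a$ and $\delta$ tend to zero.

Thus a maximizer of $U$ on $[\hat\beta-b_0/2,\hat\beta+b_0/2]$ is within $t_0\delta$ of $\beta$ with probability at least $0.85-o(1)$, uniformly in $\beta$ and $g$. Since $\delta\asymp h^{s+1/(1+2a)}$, the theorem follows. $\Box$

\bigskip
{\bf\noindent Proof of Theorem \ref{t5}.}
Condition on the $Z_i$. At $b=\beta$ the residuals are $g(Z_i)+\eps_i$, so the weights are independent of the $X_i$. Inequalities (\ref{bias}) and (\ref{hoeff}) hold for every $h$, $g$ and error law. The first gives $|\E\Psi_h(\beta)|\le C\sqrt J$. Apply the second with $x=3\sqrt{\log\log n}$ and sum over $h$. For large $n$,
$$
P(\beta\notin\mathcal C_n)\le2(1+\log_2n)(\log n)^{-9/8}\to0 .
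$$

For the length, choose a dyadic $h$ within a factor of two of $n^{-1/(as+q)}$. Put $\delta=C\sigma(J^{-1}\log\log n)^{1/2}$ with $C$ large, so that $\delta\le\sigma$ for large $n$. By (\ref{mean}) and (\ref{hoeff}), with probability tending to one,
$$
\pm\Psi_h(\beta\pm\delta)>4(J\log\log n)^{1/2}
$$
for both signs. As $\Psi_h$ is nondecreasing, this implies $\mathcal C_n\subset[\beta-\delta,\beta+\delta]$. $\Box$

\end{document}
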